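\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Stability of the Lagged\\[0.2cm]
Particle Filter in High Dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ruzayqat, Er-Raiy, Beskos, Crisan, Jasra and Kantas showed that, for a class of
state-space models, the error of their lagged particle filter remains bounded
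as the dimension $d$ grows, at a cost of $\mathcal{O}(Nd^2)$ per observation with
$N$ particles. Their proof rests on earlier martingale limit theory for tempered
Markov chains and on an earlier error bound for resampled particles. We give a
short, self-contained proof. A single covariance bound replaces the martingale
theory, and Chebyshev's association inequality controls the normalised weights.
The conclusion is also stronger. The factor
$1+e^{\sigma^2}+Ce^{17\sigma^2}N^{-1/6}$ in the mean square error, where
$\sigma^2$ is the limiting variance of a log-weight, becomes $1+e^{\sigma^2}$,
which is the best factor valid for all $N$.

\medskip
\noindent\textbf{Keywords}: Lagged Particle Filter, Sequential Monte Carlo,
Tempering, Stability in the Dimension.
\end{abstract}

\section{Introduction}

Let $\{X_n\}_{n\ge0}$ be a Markov chain on $\mathsf{X}\subseteq\mathbb{R}^d$, with
a known starting point $x_0$ and a positive transition density $f$. At each time
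$p\ge1$ an observation $y_p$ is recorded, with positive likelihood
$g_p(x_p)=g(x_p,y_p)$. The observations are held fixed, and the conditional
density of the hidden path is
\[
\pi_n(x_{1:n})\propto\prod_{p=1}^n f(x_{p-1},x_p)\,g_p(x_p).
\]
The task is to approximate the filter $\pi_{(n)}$, that is, the marginal of
$\pi_n$ at time $n$, when $d$ is large.

Plain importance sampling can require exponentially many particles for this
\cite{snyder}. The lagged particle filter of Ruzayqat et al.\ \cite{lag} cuts the
dependence on the past at a fixed lag, and assimilates each observation through
$d$ tempering steps \cite{ddj,neal}. The main result of \cite{lag}, its
Proposition~3.1, concerns models that factorise over all but finitely many
coordinates. It bounds the limit, as $d\to\infty$, of the mean square error for a
test function $\varphi$ by
\begin{equation}\label{eq:old}
\frac{\V[\varphi]}{N}\Big(1+e^{\sigma^2(n)}+C_n\,e^{17\sigma^2(n)}N^{-1/6}\Big),
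\end{equation}
where $\V[\varphi]$ is the variance under the lagged target and $\sigma^2(n)$ is
defined in \eqref{eq:sigma} below.

The proof in \cite{lag} draws its two main steps from other articles. The first
is a Gaussian limit for the log-weights, due to Beskos, Crisan and Jasra
\cite{bcj}. It is obtained from a martingale decomposition along a family of
Poisson equations, a functional central limit theorem (CLT) for each coordinate,
a moment bound, and a second CLT across the coordinates. The second step is the
calculation of Beskos, Crisan, Jasra and Whiteley
\cite[Theorem~3.1 and Appendix~A.2]{bcjw}, which leads from that limit to
\eqref{eq:old}. This is the only proof of \eqref{eq:old} that we know of. Recent
work on tempering addresses other questions, such as finite-sample complexity
\cite{lcv} or the limit of many temperatures for a fixed target \cite{pcb}.

From \cite{bcj,bcjw} we keep the plan of passing to Gaussian log-weights by
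summing over independent coordinates. The contributions of this article are:
\begin{itemize}
\item A proof of the Gaussian limit that needs no martingale and no CLT for
Markov chains. Two moments of a single coordinate suffice, and both follow from
one covariance bound. The Poisson equation is used only to recognise the
formula for $\sigma^2(n)$.
\item A proof, in a few lines, that independent log-normal weights with
log-variance $\sigma^2$ satisfy
$\E\sum_i w_i^2\le e^{\sigma^2}/(N-1+e^{\sigma^2})$ after normalisation. This
replaces the calculation in \cite{bcjw} and gives \eqref{eq:old} with $C_n=0$.
\item A direct check that the log-weights of different particles have the same
centring in the limit. The argument in \cite{lag} needs this but does not verify
it; see Remark~\ref{rem:centre}.
\end{itemize}
The individual tools are classical. The fourth-moment estimate is the usual one
for uniformly mixing sequences \cite[\S20]{bill68}. Comparing a slowly varying
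chain with a stationary one is the idea of local stationarity \cite{truquet},
which Patel, Campbell and Bouchard-C\^ot\'e \cite{pcb} apply to tempering, with
the same autocovariance form of the variance. We are not aware of an earlier
statement of the log-normal inequality. The only limit theorem needed for the
main result is Lyapunov's CLT for independent variables.

Section~\ref{sec:method} recalls the algorithm, Section~\ref{sec:theory} states
the results, and Section~\ref{sec:discussion} comments on them. All proofs are
given in full in the appendices. Statement numbers quoted from
\cite{lag,bcj,bcjw} are those of the arXiv versions.

\paragraph*{Notation}
For a bounded function $\varphi$ we write $\osc(\varphi)=\sup\varphi-\inf\varphi$.
For probability measures, $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$, so that
$|\mu(\varphi)-\nu(\varphi)|\le\|\mu-\nu\|_{\TV}\osc(\varphi)$. Variance is
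denoted by $\V$ and convergence in law by $\Rightarrow$. If a Markov kernel
satisfies $K(u,\cdot)\ge\theta\zeta$ for all $u$, with $\zeta$ a probability
measure and $\theta\in(0,1)$, then writing $K=\theta\zeta+(1-\theta)K'$ gives
\begin{equation}\label{eq:contract}
\osc(K\varphi)\le(1-\theta)\osc(\varphi).
\end{equation}
The letter $C$ denotes finite constants that do not depend on $d$.

\section{The Lagged Particle Filter}\label{sec:method}

\subsection{The Lagged Targets}

Fix a lag $L\in\mathbb{N}$ and positive probability densities $\mu_1,\mu_2,\dots$
on $\mathsf{X}$, and put $\mu_0=f(x_0,\cdot)$. With $\ell=\max\{n-L+1,1\}$, the
target used in \cite{lag} at time $n$ is
\[
\widehat\pi_n(x_{1:n})\propto\prod_{p=1}^{\ell}\mu_{p-1}(x_p)
\prod_{p=\ell+1}^{n}f(x_{p-1},x_p)\prod_{p=1}^n g_p(x_p).
\]
It equals $\pi_n$ for $n\le L$. Consecutive targets are joined by the bridge
\begin{equation}\label{eq:bridge}
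\widehat\pi_{n-1}(x_{1:n-1})\,f(x_{n-1},x_n)\,R_n^{\,s},\qquad s\in[0,1],
\end{equation}
where $\widehat\pi_0=1$ and
\[
R_n=g_n(x_n)\quad(n\le L),\qquad
R_n=g_n(x_n)\,\frac{\mu_{n-L}(x_{n-L+1})}{f(x_{n-L},x_{n-L+1})}\quad(n>L).
\]
We call the states at times $\max\{n-L,1\},\dots,n$ the \emph{window}. The ratio
$R_n$ is a function of the window. Under \eqref{eq:bridge}, once normalised, the
window is independent of all earlier states. Let $K_{s,n}$ be a Markov kernel on
the window that preserves this marginal law.

\subsection{Algorithm}

At time $n$, the filter of \cite[Algorithm~2]{lag} performs three steps.
\begin{enumerate}
\item \emph{Propagation.} Extend each of the $N$ particles independently by a
draw from $f$, starting from $x_0$ if $n=1$. Call the resulting windows
$U_0^1,\dots,U_0^N$.
\item \emph{Tempering.} Independently for each $i$, draw
$U_k^i\sim K_{k/d,n}(U_{k-1}^i,\cdot)$ for $k=1,\dots,d$, and set
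\begin{equation}\label{eq:weight}
\log W^i=\frac1d\sum_{k=0}^{d-1}\log R_n(U_k^i).
\end{equation}
\item \emph{Multinomial resampling.} Draw $\check U^1,\dots,\check U^N$
independently from $\sum_i w_i\,\delta_{U_d^i}$, where $w_i=W^i/\sum_aW^a$.
\end{enumerate}
We write $U_k^i(n)$ and $\check U^i(n)$ when the time needs to be shown.

\section{Theoretical Results}\label{sec:theory}

\subsection{Model Structure}

As in \cite{lag}, take $\mathsf{X}=E^d$ with $E\subset\mathbb{R}$ compact.

\begin{ass}\label{ass:model}
For a fixed $m\in\mathbb{N}_0$ and $d>m$,
\begin{gather*}
f(x,z)=f^{(m)}(x^{1:m},z^{1:m})\prod_{j>m}f^e(x^j,z^j),\\
g_p(x)=g_p^{(m)}(x^{1:m})\prod_{j>m}g_p^e(x^j),\qquad
\mu_p(x)=\mu_p^{(m)}(x^{1:m})\prod_{j>m}\mu_p^e(x^j),
\end{gather*}
with factors that do not depend on $d$. The coordinates of $x_0$ do not depend on
$d$ and are equal for $j>m$.
\end{ass}

This covers \cite[Assumption~3.1]{lag}. Since $f(x,\cdot)$ integrates to one for
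every $x$, each of its factors has a constant integral. We may therefore take the
factors of $f$ and $\mu_p$ to be probability densities.

A window $U$ splits into blocks $U^m,U^{m+1},\dots,U^d$. The \emph{leading block}
$U^m$ holds coordinates $1,\dots,m$, and is trivial if $m=0$. The \emph{single
block} $U^j$, $j>m$, holds coordinate $j$. The law of the window under
\eqref{eq:bridge} and the log-ratio then have the forms
\[
\widetilde\pi_{s,n}^{(m)}\otimes\widetilde\pi_{s,n}^{\otimes(d-m)},\qquad
\log R_n(U)=\psi_n^{(m)}(U^m)+\sum_{j>m}\psi_n(U^j).
\]
Following \cite{lag}, the kernels act independently on the blocks:
$K_{s,n}=\overline K_{s,n}^{(m)}\otimes\overline K_{s,n}^{\otimes(d-m)}$, where
the two factors do not depend on $d$ and preserve $\widetilde\pi_{s,n}^{(m)}$ and
$\widetilde\pi_{s,n}$ respectively. One pass of the algorithm thus costs
$\mathcal{O}(Nd^2)$ block updates.

\subsection{Error of the Particle Approximation}

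In (A1) and (A2), $K_s$ stands for either $\overline K_{s,n}^{(m)}$ or
$\overline K_{s,n}$.
\begin{itemize}
\item[(\textbf{A1})] For each $n$ there are $\theta_n\in(0,1)$ and a probability
measure $\zeta$ on the block such that $K_s(u,\cdot)\ge\theta_n\zeta$ for all $u$
and all $s\in[0,1]$.
\item[(\textbf{A2})] For each $n$ and $s$,
$\sup_u\|K_t(u,\cdot)-K_s(u,\cdot)\|_{\TV}\to0$ as $t\to s$.
\item[(\textbf{A3})] The logarithms of the factors in Assumption~\ref{ass:model}
are bounded in absolute value by some $B\in(0,\infty)$, uniformly in $p$.
\end{itemize}
These follow from (A1--3) of \cite{lag}, where (A2) is a Lipschitz condition.

By \eqref{eq:contract}, the series
$\widehat\psi_{s,n}=\sum_{r\ge0}\overline K_{s,n}^{\,r}
(\psi_n-\widetilde\pi_{s,n}(\psi_n))$ converges uniformly. Up to an additive
constant, it is the only bounded solution of the Poisson equation
$\widehat\psi-\overline K_{s,n}\widehat\psi=\psi_n-\widetilde\pi_{s,n}(\psi_n)$.
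The variance in \eqref{eq:old}, which is unaffected by that constant, is
\begin{equation}\label{eq:sigma}
\sigma^2(n)=\int_0^1\widetilde\pi_{s,n}\Big(\widehat\psi_{s,n}^{\,2}
-\big(\overline K_{s,n}\widehat\psi_{s,n}\big)^2\Big)\,ds .
\end{equation}
For independent $Z^1,\dots,Z^N\sim\mathcal{N}(0,\sigma^2)$, define
\[
\kappa_N(\sigma^2)=\E\bigg[\frac{\sum_ie^{2Z^i}}{(\sum_ie^{Z^i})^2}\bigg].
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:model} and (A1--3) hold. Fix $n,N\in\mathbb{N}$
and $M>m$. Let $\varphi$ be a bounded measurable function of the blocks
$m,\dots,M$, and let
$\Pi=\widetilde\pi_{1,n}^{(m)}\otimes\widetilde\pi_{1,n}^{\otimes(M-m)}$ be their
law under $\widehat\pi_n$. Then
\begin{align*}
\lim_{d\to\infty}\Big\|\frac1N\sum_{i=1}^N\varphi(\check U^i(n))-\Pi(\varphi)\Big\|_2^2
&=\frac{\V_\Pi[\varphi]}{N}\Big(1+(N-1)\,\kappa_N(\sigma^2(n))\Big)\\
&\le\frac{\V_\Pi[\varphi]}{N}\Big(1+e^{\sigma^2(n)}\Big).
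\end{align*}
Moreover, the expectation of the estimator converges to $\Pi(\varphi)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Functions of block $m$ alone and of block $m+1$ alone give parts i) and ii) of
\cite[Proposition~3.1]{lag}, with $C_n=0$. From (A3), the proof uses only that
$\psi_n$ and $\psi_n^{(m)}$ are bounded.

\begin{rem}
No smaller factor than $1+e^{\sigma^2}$ works for all $N$. Indeed,
$N\kappa_N(\sigma^2)=\E[e^{2Z^1}(N^{-1}\sum_ie^{Z^i})^{-2}]$, and by the strong
law and Fatou's lemma its lower limit as $N\to\infty$ is at least
$\E[e^{2Z^1}]/\E[e^{Z^1}]^2=e^{\sigma^2}$.
\end{rem}

\subsection{Error of the Lagged Target}

The bias is zero for $n\le L$. For $n>L$ it is controlled by
\cite[Proposition~3.2]{lag}, an instance of the standard forgetting property of
the filter \cite[Section~4.3]{FK}. For completeness we state it with explicit
constants and include the usual argument. Condition (A4) of \cite{lag} is not
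needed.

Consider the leading block or one single block. Let $\widehat\pi_{(n)}$ be the
time-$n$ marginal of $\widehat\pi_n$. Let $\delta_n\le1$ be the total variation
distance, on the chosen block, between $\mu_{n-L}$ and the true predictive law of
$X_{n-L+1}$ given $y_{1:n-L}$.

\begin{prop}\label{prop:bias}
Suppose that Assumption~\ref{ass:model} and (A3) hold, and put
$\lambda=1-e^{-2B}$. For all $d$, $L$ and $n>L$, and every bounded measurable
function $\varphi$ of the time-$n$ state in that block,
\[
\big|\widehat\pi_{(n)}(\varphi)-\pi_{(n)}(\varphi)\big|
\le e^{4B}\,\lambda^{L-1}\,\delta_n\osc(\varphi).
\]
\end{prop}

\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

\subsection{Total Error}

Take $\varphi$ as in Proposition~\ref{prop:bias}, and expand the squared error
about $\widehat\pi_{(n)}(\varphi)$. The cross term vanishes in the limit by the
last assertion of Theorem~\ref{thm:main}. Hence
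\[
\lim_{d\to\infty}\Big\|\frac1N\sum_{i=1}^N\varphi(\check U^i(n))-\pi_{(n)}(\varphi)\Big\|_2^2
\le\frac{\V_{\widehat\pi_{(n)}}[\varphi]}{N}\big(1+e^{\sigma^2(n)}\big)
+e^{8B}\lambda^{2L-2}\delta_n^2\osc(\varphi)^2 .
\]
This implies the total error bounds of \cite[Section~3.4]{lag}. A mean square
error of order $\epsilon^2$ is reached with $L=\mathcal{O}(|\log\epsilon|)$ and
$N=\mathcal{O}(e^{\sigma^2(n)}\epsilon^{-2})$, and neither choice involves $d$.

\section{Discussion}\label{sec:discussion}

Two observations make the proof short. First, each coordinate contributes a
vanishing share of a log-weight. Its limiting distribution is therefore
irrelevant, and only its second and fourth moments matter. Second, the normalised
weights sum to one. It is therefore enough to compare $\E[w_1^2]$ with
$\E[w_1w_2]$. These have the same denominator, which never has to be estimated.

As in \cite{lag}, the limit is taken with $n$, $N$ and $L$ fixed, and the product
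structure is essential. The variance $\sigma^2(n)$ may grow with $L$ if the
kernels mix more slowly on longer windows. We claim nothing about the adaptive
algorithm used in the experiments of \cite{lag}.

\appendix

\section{Technical Results}\label{app:tech}

\subsection{One Block}

Let $K_s$, $s\in[0,1]$, be Markov kernels with invariant laws $\pi_s$, satisfying
(A1) with constant $\theta$ and (A2). Let $\psi$ be bounded and measurable, and
define $\widehat\psi_s$ and $\sigma^2$ from these objects as in \eqref{eq:sigma}.
Consider
\[
U_0=u,\qquad U_k\sim K_{k/d}(U_{k-1},\cdot)\quad(1\le k\le d),\qquad
S=\sum_{k=0}^{d-1}\psi(U_k).
\]

\begin{lem}\label{lem:block}
The function $h_d(u)=\E_u[S]$ satisfies $\osc(h_d)\le\osc(\psi)/\theta$.
Moreover, uniformly in $u$ as $d\to\infty$:
\begin{itemize}
\item[i)] $\E[(S-\E S)^4]\le Cd^2$;
\item[ii)] the law of $U_d$ converges to $\pi_1$ in total variation;
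\item[iii)] $\V[S]/d\to\sigma^2$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\rho=1-\theta$. Let $k\le l$, and let $G$ be a bounded function of
$U_{l:d}$. By the Markov property and \eqref{eq:contract}, $\E[G\mid U_{0:k}]$ is
a function of $U_k$ with oscillation at most $\rho^{l-k}\osc(G)$. Taking $k=0$
and $G=\psi(U_l)$, and summing over $l$, bounds $\osc(h_d)$. It also follows
that, for any bounded function $F$ of $U_{0:k}$,
\begin{equation}\label{eq:cov}
|\Cov(F,G)|=\big|\E\big[F\,(\E[G\mid U_{0:k}]-\E G)\big]\big|
\le\rho^{l-k}\,\|F\|_\infty\osc(G).
\end{equation}

i) Let $Y_k=\psi(U_k)-\E\psi(U_k)$ and $k_1\le k_2\le k_3\le k_4$. The mean of
$Y_{k_1}Y_{k_2}Y_{k_3}Y_{k_4}$ is the covariance of the first factor with the
rest. It is also the covariance of the last factor with the rest. By
\eqref{eq:cov} its absolute value is at most
\[
C\min\{\rho^{k_2-k_1},\rho^{k_4-k_3}\}\le C\rho^{(k_2-k_1)/2}\rho^{(k_4-k_3)/2}.
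\]
The sums over $k_1$ and $k_4$ are geometric, there are at most $d^2$ pairs
$(k_2,k_3)$, and each quadruple has at most $24$ orderings.

ii) To obtain uniformity here and in iii), let $u$ depend arbitrarily on $d$.
Suppose that $k/d\to s\in(0,1]$, and fix $r$. By (A2), replacing the $r$ kernels
that lead to $U_k$ by $K_s$, one at a time, changes the law of $U_k$ by $o(1)$ in
total variation. The new law has the form $\nu K_s^r$, so by \eqref{eq:contract}
it lies within $\rho^r$ of $\pi_sK_s^r=\pi_s$. As $r$ is arbitrary, the law of
$U_k$ converges to $\pi_s$ in total variation. The choice $k=d$ gives ii).

iii) Let $s\in(0,1)$, $k=\lfloor sd\rfloor$ and $\bar\psi_s=\psi-\pi_s(\psi)$.
Replacing the $r$ kernels after step $k$ in the same way shows that the law of
$(U_k,U_{k+r})$ converges in total variation to $\pi_s(dv)K_s^r(v,dv')$. Thus
$\E[Y_kY_{k+r}]\to\pi_s(\bar\psi_s\,K_s^r\bar\psi_s)$ for each $r\ge0$. Also
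$|\E[Y_kY_{k+r}]|\le C\rho^r$ by \eqref{eq:cov}. Dominated convergence now gives
\[
\frac{\V[S]}{d}=\int_0^1\Big(\E[Y_{\lfloor sd\rfloor}^2]
+2\sum_{r=1}^{d-1-\lfloor sd\rfloor}\E[Y_{\lfloor sd\rfloor}Y_{\lfloor sd\rfloor+r}]\Big)ds
\;\longrightarrow\;\int_0^1\pi_s\big(\bar\psi_s(2\widehat\psi_s-\bar\psi_s)\big)\,ds .
\]
Since $K_s\widehat\psi_s=\widehat\psi_s-\bar\psi_s$, we have
$\bar\psi_s(2\widehat\psi_s-\bar\psi_s)=\widehat\psi_s^{\,2}-(K_s\widehat\psi_s)^2$.
The limit is therefore $\sigma^2$.
\end{proof}

\subsection{The Tempering Step}

We use Lyapunov's CLT in the following form \cite[Theorem~27.3]{bill95}. If each
row of a triangular array consists of independent centred variables, whose
variances sum to $\sigma^2+o(1)$ and whose fourth moments sum to $o(1)$, then the
row sums converge in law to $\mathcal{N}(0,\sigma^2)$. The case $\sigma^2=0$ is
convergence in $L_2$.

\begin{theorem}\label{thm:clt}
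In the setting of Theorem~\ref{thm:main}, run the tempering step from arbitrary,
possibly random, starting points $U_0^1,\dots,U_0^N$. Let $\mathcal{F}_0$ be the
$\sigma$-field they generate. Then, as $d\to\infty$,
\[
\Big(\log W^i-\E[\log W^i\mid\mathcal{F}_0],\ \varphi(U_d^i)\Big)_{i=1}^N
\Rightarrow\big(Z^i,\varphi(U^i)\big)_{i=1}^N,
\]
where $Z^i\sim\mathcal{N}(0,\sigma^2(n))$ and $U^i\sim\Pi$ are $2N$ independent
variables. Here $\varphi$ may be vector-valued.
\end{theorem}

\begin{proof}
First let the starting points be deterministic, depending arbitrarily on $d$.
The particles are then independent, so we consider one of them. Its blocks are
independent chains of the kind in Lemma~\ref{lem:block}. Writing $S^j$ for the
sum associated with block $j$, we have by \eqref{eq:weight}
\[
\log W-\E\log W=\sum_{j=m}^dD^j,\qquad D^j=\frac{S^j-\E S^j}{d}.
\]
By Lemma~\ref{lem:block}~iii), each term has variance $\mathcal{O}(1/d)$, so
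those with $j\le M$ can be discarded. The remaining terms are independent of
$\varphi(U_d)$, and by parts iii) and i) they satisfy
\[
\sum_{j>M}\V[D^j]\to\sigma^2(n),\qquad\sum_{j>M}\E[(D^j)^4]\le C/d .
\]
Lyapunov's CLT gives the limit of their sum, and part ii) gives that of
$\varphi(U_d)$.

The sequence of starting points was arbitrary. Hence the expectation of any
bounded continuous function of the vector in the statement converges uniformly
over starting points. Conditioning on $\mathcal{F}_0$ gives the general case.
\end{proof}

\begin{rem}\label{rem:centre}
The proof uses only the product structure, (A1--2) and the boundedness of the
block log-ratios. With $\varphi$ the identity, it therefore also gives the weak
limits and the joint independence in \cite[Theorem~A.1]{lag}. Two points in that
statement need correction. The limiting variance is \eqref{eq:sigma}, as in
\cite[Proposition~3.1]{lag}, and not the different expression printed in
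Theorem~A.1 there. Also, for arbitrary starting points, the conditional means
cannot be replaced by a common constant. For example, take $K_s(u,\cdot)=\pi_s$,
and start all single blocks of one particle at $u$ and all those of another at
$u'$. Their mean log-weights differ by $\psi(u)-\psi(u')+o(1)$.
Lemma~\ref{lem:centre} shows that this does not occur within the filter. The
analogous issue for resampling in a static sampler is treated in
\cite[Section~4]{bcj}.
\end{rem}

\subsection{Log-Normal Weights}

\begin{lem}\label{lem:gauss}
For all $N\ge1$ and $\sigma^2\ge0$,
\[
\kappa_N(\sigma^2)\le\frac{e^{\sigma^2}}{N-1+e^{\sigma^2}} .
\]
\end{lem}

\begin{proof}
For $N=1$ both sides equal one, so let $N\ge2$. Put $w_i=e^{Z^i}/\sum_ae^{Z^a}$
and
\[
\Delta=Z^1-Z^2,\qquad A=\tfrac12(Z^1+Z^2),\qquad T=\sum_{i\ge3}e^{Z^i}.
\]
Then $\Delta\sim\mathcal{N}(0,2\sigma^2)$ is independent of $(A,T)$, and
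\[
\frac{w_1^2+w_2^2}{2}=w_1w_2\cosh\Delta,\qquad
w_1w_2=\frac{e^{2A}}{\big(2e^A\cosh(\Delta/2)+T\big)^2}.
\]
Given $(A,T)$, the product $w_1w_2$ decreases with $|\Delta|$, whereas
$\cosh\Delta$ increases. A decreasing and an increasing function of the same
variable have nonpositive covariance. This is Chebyshev's association inequality,
and it holds because their increments between two independent copies of the
variable have opposite signs. Therefore
\[
\E[w_1^2]=\E[w_1w_2\cosh\Delta]\le\E[\cosh\Delta]\;\E[w_1w_2]
=e^{\sigma^2}\,\E[w_1w_2].
\]
Since $\kappa_N=N\E[w_1^2]$, we conclude that
\[
1=\E\Big[\Big(\sum_iw_i\Big)^2\Big]=\kappa_N+N(N-1)\,\E[w_1w_2]
\ge\kappa_N\big(1+(N-1)e^{-\sigma^2}\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lem}\label{lem:centre}
At time $n$ of the filter, there are deterministic numbers $c_d$ such that
$\E[\log W^i\mid\mathcal{F}_0]-c_d\to0$ in $L_2$ for every $i$.
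\end{lem}

\begin{proof}
For a window $U$, write $\langle h,U\rangle=d^{-1}\sum_{j>m}h(U^j)$. Let
$h_d^{(m)}$ and $h_d$ be the functions of Lemma~\ref{lem:block} for the leading
block and for a single block. Then
\[
\E[\log W^i\mid\mathcal{F}_0]=d^{-1}h_d^{(m)}(U_0^{i,m})+\langle h_d,U_0^i\rangle .
\]
These functions are deterministic and their oscillations are bounded in $d$.
After subtracting constants, which we absorb in $c_d$, they are bounded by $C$.
The first term then vanishes in the limit. If $n=1$, the single blocks of $U_0^i$
are i.i.d., so the second term has variance $\mathcal{O}(1/d)$ and a mean that
does not depend on $i$.

Let $n>1$. Let $Q$ be the kernel that propagates a single block: it appends a
draw from $f^e$ and drops any state that leaves the window. Given
$\check U^i(n-1)$, the blocks of $U_0^i$ are independent, so
\[
\langle h_d,U_0^i\rangle-\langle Qh_d,\check U^i(n-1)\rangle\to0\quad\text{in }L_2 .
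\]
Now $\check U^i(n-1)$ is one of the $N$ windows $U_d^a(n-1)$, and $N$ is fixed.
It is thus enough to show that, for each $a$,
\[
\langle Qh_d,U_d^a(n-1)\rangle-\widetilde\pi_{1,n-1}(Qh_d)\to0\quad\text{in }L_2 .
\]
Condition on the starting points at time $n-1$. The blocks of $U_d^a(n-1)$ are
then independent, so the conditional variance of this difference is
$\mathcal{O}(1/d)$. Its conditional mean is $o(1)$, uniformly in the starting
points, by Lemma~\ref{lem:block}~ii) and $|Qh_d|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\xi_i=\varphi(U_d^i)-\Pi(\varphi)$. Given the output of the tempering step,
the estimation error is an average of $N$ independent draws from
$\sum_iw_i\delta_{\xi_i}$. Its first two moments are therefore
\begin{equation}\label{eq:moments}
\E\Big[\sum_iw_i\xi_i\Big]\qquad\text{and}\qquad
\E\Big[\frac1N\sum_iw_i\xi_i^2+\Big(1-\frac1N\Big)\Big(\sum_iw_i\xi_i\Big)^2\Big].
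\end{equation}
The normalised weights do not change when $c_d$ is subtracted from every
log-weight. Both integrands are thus bounded continuous functions of
$(\log W^i-c_d,\xi_i)_{i=1}^N\in(\mathbb{R}\times[-\osc(\varphi),\osc(\varphi)])^N$.

By Theorem~\ref{thm:clt} and Lemma~\ref{lem:centre}, this vector converges in
law. In the limit, the first components are i.i.d.\ $\mathcal{N}(0,\sigma^2(n))$,
and the $\xi_i$ are i.i.d.\ and independent of them, with mean zero and variance
$\V_\Pi[\varphi]$. Hence the two moments in \eqref{eq:moments} converge to
\[
0\qquad\text{and}\qquad
\V_\Pi[\varphi]\Big(\frac1N+\Big(1-\frac1N\Big)\kappa_N(\sigma^2(n))\Big).
\]
Finally, Lemma~\ref{lem:gauss} gives
$(N-1)\kappa_N(\sigma^2(n))\le e^{\sigma^2(n)}$.
\end{proof}

\section{Proof of Proposition \ref{prop:bias}}\label{app:bias}

Both laws factorise over the blocks, so we work in the chosen block and drop its
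superscript. Let $\ell=n-L+1$ and $\beta_n=g_n$. For $p=n-1,\dots,\ell$, define
\[
\beta_p(x)=g_p(x)\int f(x,z)\beta_{p+1}(z)\,dz,\qquad
P_p(x,dz)=\frac{f(x,z)\beta_{p+1}(z)\,dz}{\int f(x,z')\beta_{p+1}(z')\,dz'} .
\]
By (A3), $\sup\beta_\ell\le e^{4B}\inf\beta_\ell$, and $P_p(x,\cdot)$ dominates
$e^{-2B}$ times the probability measure with density proportional to
$\beta_{p+1}$. By \eqref{eq:contract}, the function
$v=P_\ell\cdots P_{n-1}\varphi$ satisfies
$\osc(v)\le\lambda^{L-1}\osc(\varphi)$.

Let $\mu=\mu_{n-L}$, and let $\nu$ be the true predictive law at time $\ell$.
Integrating out $x_n,\dots,x_{\ell+1}$ in turn gives
\[
\widehat\pi_{(n)}(\varphi)=\frac{\mu(\beta_\ell v)}{\mu(\beta_\ell)},\qquad
c:=\pi_{(n)}(\varphi)=\frac{\nu(\beta_\ell v)}{\nu(\beta_\ell)} .
\]
Since $\inf v\le c\le\sup v$, we have
$\osc(\beta_\ell(v-c))\le\sup\beta_\ell\cdot\osc(v)$. As
$\nu(\beta_\ell(v-c))=0$, it follows that
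\[
\big|\widehat\pi_{(n)}(\varphi)-c\big|
=\frac{\big|(\mu-\nu)\big(\beta_\ell(v-c)\big)\big|}{\mu(\beta_\ell)}
\le e^{4B}\,\|\mu-\nu\|_{\TV}\,\lambda^{L-1}\osc(\varphi).
\]
This is the stated bound. \qed

\end{document}
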